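\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,booktabs}
\usepackage[margin=32truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}{\mathrm{d}}

\title{The Exact Minimaxity Range of Simple Bayes Estimators\\ of a Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama (2026) gave a closed-form sufficient condition for minimaxity, under entropy loss, of the simple generalized Bayes estimators of a normal variance introduced by Maruyama and Strawderman (2006).
We find the necessary and sufficient condition.
The largest permissible shrinkage constant grows linearly with the dimension $p$ of the mean, whereas the earlier bound grows like $\sqrt p$.
For $n\ge2$ residual degrees of freedom we give it in closed form up to a relative error below $\min(1/9,4/n^2)$, uniformly in $p$.
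We then show that, when $p\ge4$, the same condition is necessary and sufficient for dominating the unbiased estimator under every spherically symmetric error distribution for which that estimator has finite risk.
The restriction $p\ge 4$ cannot be removed.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62C20.\\
\textbf{Keywords:} Minimaxity, generalized Bayes, variance estimation, spherical symmetry.

\section{Introduction}
Suppose that we observe $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, where $p,n\ge1$ and neither $\theta$ nor $\sigma^2$ is known.
An estimator $\delta$ of $\sigma^2$ is evaluated by the entropy loss
\[
L(\delta,\sigma^2)=\frac{\delta}{\sigma^2}-\log\frac{\delta}{\sigma^2}-1 .
\]
The unbiased estimator $S/n$ is minimax and has constant risk, but it is inadmissible \citep{Stein-1964}.
Smooth improvements based on $W=\|X\|^2/S$ go back to \cite{BZ-1974} and \cite{Straw-1974}.
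An especially simple family is
\begin{equation}\label{simple}
\hat\sigma^2_\alpha=\left(1-\frac{\alpha}{\alpha+1+W}\right)\frac Sn,\qquad \alpha>0 .
\end{equation}
\cite{MS-2006} proved that \eqref{simple} is generalized Bayes, under the prior that \cite{MS-2005} had used for the mean, and gave an implicit sufficient condition for its minimaxity.
\citet[Theorem 3.1]{M-2026} obtained the explicit sufficient condition
\begin{equation}\label{old}
0<\alpha\le\alpha_*=\frac{-(n+2)+\sqrt{(n+2)^2+16p}}{2n}.
\end{equation}

Less is known without normality.
\citet[Theorem 3.1 and Remark 3.3]{MS-2013} showed that domination of $S/n$ by \eqref{simple} carries over from the normal distribution to its scale mixtures.
They left open how much further such robustness of variance estimators extends among spherically symmetric distributions.
They also observed numerically, in their Remark 3.4, that the condition of \cite{MS-2006} is not necessary.

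This paper determines the full range of $\alpha$.
Section \ref{sec:Bayes} recalls why \eqref{simple} is generalized Bayes.
In Section \ref{sec:minimax} we prove that it is minimax if and only if $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(p,n)$ is the unique positive zero of a one-dimensional integral.
We always have $\alpha_0>\alpha_*$, and $\alpha_0/\alpha_*\to\infty$ as $p\to\infty$ for each $n$.
A simplified form of our bounds is
\begin{equation}\label{linear}
\frac{12p}{3n^2+14n-16}\le\alpha_0\le\frac{4p}{n(n+2)}\qquad(n\ge2).
\end{equation}
In Section \ref{sec:robust} we prove that $\alpha_0$ remains the exact threshold for domination under all spherically symmetric errors when $p\ge4$, and under all unimodal ones when $p\ge2$.
Neither lower bound on $p$ can be reduced.

\section{Bayesianity}\label{sec:Bayes}
Throughout the paper we write
\[
a=\frac n2,\qquad b=\frac p2,\qquad m=a+b,\qquad
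\lambda=\frac{\|\theta\|^2}{\sigma^2},\qquad Z=\frac1{1+W}=\frac{S}{\|X\|^2+S}.
\]
The following calculation is due to \cite{MS-2005,MS-2006}.
Given $\alpha>0$, put $\gamma=a\alpha-b-1$ and $\eta=1/\sigma^2$, and take the hierarchical prior
\[
\theta\mid\kappa,\eta\sim\mathcal N_p\Bigl(0,\frac{1-\kappa}{\kappa\eta}I_p\Bigr),\qquad
\pi(\kappa,\eta)=\kappa^\gamma(1-\kappa)^{a-1}\eta^\gamma\quad(0<\kappa<1,\ \eta>0).
\]
Apart from the factor $s^{a-1}$, the marginal density of $(X,S)$ is proportional to
\[
M(x,s)=\int_0^1\frac{\kappa^{a\alpha-1}(1-\kappa)^{a-1}}{(\kappa\|x\|^2+s)^{a+a\alpha}}\,\rd\kappa
=\frac{B(a\alpha,a)}{s^{a}(\|x\|^2+s)^{a\alpha}} .
\]
The posterior mean of $\eta$ is $-2(\partial/\partial s)\log M(x,s)$, and the Bayes rule under entropy loss is its reciprocal. This rule is
\begin{equation}\label{Zform}
\frac{S}{n(1+\alpha Z)}=\hat\sigma^2_\alpha .
\end{equation}
Thus \eqref{simple} is generalized Bayes in the normal model for every $\alpha>0$.

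\section{Minimaxity}\label{sec:minimax}
The threshold is defined through the function
\begin{equation}\label{D}
D(\alpha)=\int_0^1\left\{\frac ma\,\frac{\alpha x^2}{1+\alpha x}-\log(1+\alpha x)\right\}
\frac{x^{a-1}(1-x)^{b-1}}{B(a,b)}\,\rd x .
\end{equation}

\begin{theorem}\label{thm:exact}
For all $p,n\ge1$, the function $D$ has exactly one positive zero $\alpha_0$.
The estimator $\hat\sigma^2_\alpha$ is minimax if and only if
\[
0<\alpha\le\alpha_0 .
\]
In that case its risk is strictly smaller than that of $S/n$, except when $\alpha=\alpha_0$ and $\theta=0$, where the two risks are equal.
\end{theorem}

\begin{proof}
By scale invariance we may take $\sigma=1$. By \eqref{Zform}, the risk of $S/n$ minus that of $\hat\sigma^2_\alpha$ is
\begin{equation}\label{Delta}
\Delta=E\left[\frac Sn\,\frac{\alpha Z}{1+\alpha Z}\right]-E[\log(1+\alpha Z)].
\end{equation}
Since $S/n$ is minimax with constant risk, $\hat\sigma^2_\alpha$ is minimax exactly when $\Delta\ge0$ for all $\theta$.

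\emph{Step 1: the origin.}
When $\theta=0$, the variable $Z$ has the $\mathrm{Beta}(a,b)$ distribution and is independent of $\|X\|^2+S\sim\chi^2_{p+n}$. Hence $\Delta=D(\alpha)$.
Differentiation gives
\[
D'(\alpha)=E\left[\frac{Z^2}{(1+\alpha Z)^2}\right]\left\{\frac ma-\alpha-E_\alpha\Bigl[\frac1Z\Bigr]\right\},
\]
where $E_\alpha$ refers to the beta density reweighted by $x^2/(1+\alpha x)^2$.
For $\alpha_1<\alpha_2$, the ratio $(1+\alpha_1x)^2/(1+\alpha_2x)^2$ decreases in $x$, so $E_\alpha[1/Z]$ is non-decreasing in $\alpha$.
The expression in braces therefore decreases strictly to $-\infty$, starting from $m/a-(m+1)/(a+1)>0$.
Moreover, $D(0)=0$ and $D(\alpha)\le m/a-E[\log(1+\alpha Z)]\to-\infty$ as $\alpha\to\infty$.
Thus $D$ has one positive zero $\alpha_0$, is positive on $(0,\alpha_0)$, and is negative on $(\alpha_0,\infty)$.
This proves necessity.

\emph{Step 2: an exact expression for $\Delta$.}
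We have
\[
\frac{\alpha Z}{1+\alpha Z}=\frac{\alpha S}{2}\int_0^\infty e^{-u\{\|X\|^2+(1+\alpha)S\}/2}\,\rd u,
\qquad
E[e^{-u\|X\|^2/2}]=\frac{e^{-\lambda u/\{2(1+u)\}}}{(1+u)^{b}},
\]
as well as $E[Se^{-cS/2}]=n(1+c)^{-a-1}$ and $E[S^2e^{-cS/2}]=n(n+2)(1+c)^{-a-2}$ for $c\ge0$.
Under the substitution $t=u/(1+u)$ we have $1+u(1+\alpha)=(1+\alpha t)/(1-t)$, and so
\begin{align}
E\left[\frac{Z}{1+\alpha Z}\right]&=\int_0^1\frac{a}{(1+\alpha t)^{a+1}}(1-t)^{m-1}e^{-\lambda t/2}\,\rd t,\label{rep0}\\
E\left[\frac Sn\,\frac{\alpha Z}{1+\alpha Z}\right]&=\int_0^1f(t)(1-t)^me^{-\lambda t/2}\,\rd t,
\qquad f(t)=\frac{(a+1)\alpha}{(1+\alpha t)^{a+2}}.\label{rep1}
\end{align}
Integrating \eqref{rep0} with respect to $\alpha$ gives
\begin{equation}\label{rep2}
E[\log(1+\alpha Z)]=\int_0^1h(t)(1-t)^{m-1}e^{-\lambda t/2}\,\rd t,\qquad
h(t)=\frac{1-(1+\alpha t)^{-a}}{t}.
\end{equation}
Consequently, with $\psi=h/f$,
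\begin{equation}\label{k}
\Delta=\int_0^1k(t)e^{-\lambda t/2}\,\rd t,\qquad
k(t)=(1-t)^{m-1}f(t)\{1-t-\psi(t)\}.
\end{equation}

\emph{Step 3: sufficiency.}
Write
\begin{equation}\label{psi}
\psi(t)=\frac{(1+\alpha t)^{a+2}-(1+\alpha t)^2}{(a+1)\alpha t}
=\frac{a+2}{a+1}\int_0^1(1+u\alpha t)^{a+1}\,\rd u-\frac{2+\alpha t}{a+1}.
\end{equation}
The last expression shows that $\psi$ is convex, with $\psi(0)=a/(a+1)$ and $\psi'(0)=\alpha a(a+3)/\{2(a+1)\}>0$.
Hence $1-t-\psi(t)$ decreases strictly on $[0,1]$, from a positive to a negative value.
It follows that
\[
K(t)=\int_0^tk(u)\,\rd u
\]
first increases strictly from $K(0)=0$ and then decreases strictly to $K(1)=D(\alpha)$.
If $\alpha\le\alpha_0$, then $K(1)\ge0$, so $K>0$ on $(0,1)$.
For $\lambda>0$, integration by parts in \eqref{k} now gives
\[
\Delta=e^{-\lambda/2}D(\alpha)+\frac\lambda2\int_0^1K(t)e^{-\lambda t/2}\,\rd t>0 .\qedhere
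\]
\end{proof}

We next locate $\alpha_0$ in closed form. Let
\[
\beta=\frac{4p}{n(n+2)}=\frac{2b}{a(a+1)},\qquad
q(c)=\frac{2\beta}{1+\sqrt{1+4c\beta}}\quad(c\ge0).
\]
Thus $q(c)$ is the positive root of $\alpha+c\alpha^2=\beta$, and it decreases in $c$.
In this notation the bound \eqref{old} is $\alpha_*=q(n/(n+2))$.

\begin{theorem}\label{thm:closed}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] If $n=1$, then $4p/3<\alpha_0<3p$.
\item[(ii)] If $n=2$, then $\alpha_0=p/2$.
\item[(iii)] If $n\ge3$, then $q(c_1)<\alpha_0<q(c_2)<\beta$, where
\[
c_1=\frac{2(n-2)}{3(p+n+4)},\qquad
c_2=\frac{2(n-2)}{3\{p+n+4+(n+20)\beta/4\}} .
\]
These bounds satisfy $q(c_2)/q(c_1)<1+\min(1/9,\,4/n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g(y)=\log(1+y)-y/(1+y)$, so that $g'(y)=y/(1+y)^2$.
The function $(1+y)^2g(y)$ equals $y^2/2+O(y^3)$ near zero and has third derivative $2/(1+y)$. By Taylor's formula,
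\begin{equation}\label{r}
\frac{(1+y)^2g(y)}{y^2}=\frac12+r(y),\qquad r(y)=\int_0^1\frac{(1-u)^2y}{1+uy}\,\rd u .
\end{equation}
The function $r$ is positive, increasing and concave on $(0,\infty)$, and
\begin{equation}\label{r.bounds}
\frac{y}{3(1+y/4)}\le r(y)\le\frac y3 .
\end{equation}
The lower bound is Jensen's inequality for the density $3(1-u)^2$, whose mean is $1/4$.

The expression in braces in \eqref{D} equals $(mx/a-1)\alpha x/(1+\alpha x)-g(\alpha x)$.
Put $v(x)=x^a(1-x)^b(1+\alpha x)^{-2}$.
We integrate the two terms by parts, using the primitive $-x^a(1-x)^b/a$ for the first and $-(1-x)^b/b$ for the second. The boundary terms vanish, and we obtain
\begin{align*}
\int_0^1\Bigl(\frac{mx}a-1\Bigr)\frac{\alpha x}{1+\alpha x}\,x^{a-1}(1-x)^{b-1}\,\rd x
&=\frac\alpha a\int_0^1v(x)\,\rd x,\\
\int_0^1g(\alpha x)\,x^{a-1}(1-x)^{b-1}\,\rd x
&=\frac{\alpha^2}b\int_0^1\Bigl\{\frac{a+1}2+(a-1)r(\alpha x)\Bigr\}v(x)\,\rd x .
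\end{align*}
Let $T$ have density proportional to $v$ on $(0,1)$, and let $Y=\alpha T$. Then $D(\alpha)$ has the same sign as
\begin{equation}\label{sign}
\beta-\alpha\left\{1+\frac{2(a-1)}{a+1}E[r(Y)]\right\}.
\end{equation}
This proves (ii). It also shows that $\alpha_0>\beta=4p/3$ for $n=1$, and that $\alpha_0<\beta$ for $n\ge3$.

For the remaining bounds, integrate the derivative of $x(1-x)v(x)\varphi(\alpha x)$ over $(0,1)$, where $\varphi$ is smooth on $[0,\alpha]$. This gives
\begin{equation}\label{moment}
E\left[\Bigl\{a+1-(m+2)T-\frac{2Y(1-T)}{1+Y}\Bigr\}\varphi(Y)+Y(1-T)\varphi'(Y)\right]=0 .
\end{equation}
The choice $\varphi=1$ yields $E[Y]<(a+1)\alpha/(m+2)$.
Next take $\varphi(y)=1/(1+y/4)$ and set $V=Y\varphi(Y)$.
Then $\varphi(Y)=1-V/4$, $T\varphi(Y)=V/\alpha$ and $0<-Y\varphi'(Y)<V/4$, so \eqref{moment} yields
\[
a+1<\left(\frac{a+1}4+\frac{m+2}\alpha+2+\frac14\right)E[V].
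\]
Combining these two inequalities with \eqref{r.bounds}, we have
\begin{equation}\label{Er}
\frac{(a+1)\alpha}{3\{m+2+(a+10)\alpha/4\}}<E[r(Y)]<\frac{(a+1)\alpha}{3(m+2)} .
\end{equation}

Let $n\ge3$. Since \eqref{sign} vanishes at $\alpha_0$ and $\alpha_0<\beta$, \eqref{Er} gives
$\alpha_0+c_2\alpha_0^2<\beta<\alpha_0+c_1\alpha_0^2$.
Equivalently, $q(c_1)<\alpha_0<q(c_2)$. Furthermore,
\[
\frac{q(c_2)}{q(c_1)}-1
=\frac{\sqrt{1+4c_1\beta}-\sqrt{1+4c_2\beta}}{1+\sqrt{1+4c_2\beta}}
\le c_1\beta\Bigl(1-\frac{c_2}{c_1}\Bigr)
<\frac{8(n-2)}{3n(n+2)}\cdot\frac{n+20}{n^2+3n+20}.
\]
The right-hand side is at most $1/9$ because $(n-4)(n^3+9n^2+38n-240)\ge0$ for integers $n\ge3$.
It is at most $4/n^2$ because $n(n^2-21n+158)+120>0$. This proves (iii).

Finally, let $n=1$ and $\alpha=3p$, and write $\mu=E[Y]$. With $\varphi(y)=1+y$, \eqref{moment} becomes
\[
\frac32+\frac\mu2=\frac{m+2}{\alpha}\mu+\frac{m+1}{\alpha}E[Y^2]>\frac{\mu+\mu^2}6 .
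\]
Hence $\mu<1+\sqrt{10}<9/2$. By concavity and \eqref{r},
\[
E[r(Y)]<r(9/2)=\frac{121}{81}\log\frac{11}2-\frac{31}{18}=0.824\ldots<\frac56 .
\]
So \eqref{sign}, which here equals $2p\{E[r(Y)]-5/6\}$, is negative. Therefore $\alpha_0<3p$.
\end{proof}

\begin{remark}
For $n\ge3$ we have $c_1<n/(n+2)$, so the closed-form sufficient condition $\alpha\le q(c_1)$ is strictly weaker than \eqref{old}. For $n\le2$ the same is true of the sufficient condition $\alpha\le\beta=q(0)$.
For $n\ge2$, the inequalities $q(c_1)\ge\beta/(1+c_1\beta)$ and $c_1\beta\le8(n-2)/\{3n(n+2)\}$ give \eqref{linear}.
Since $\alpha_*<2\sqrt p/n$, the ratio $\alpha_0/\alpha_*$ tends to infinity with $p$ for every $n$.
Table \ref{tab} shows some values.
\end{remark}

\begin{table}[ht]
\centering
\caption{The bound $\alpha_*$ in \eqref{old} and the bounds $q(c_1)<\alpha_0<q(c_2)$, rounded.}\label{tab}
\medskip
\begin{tabular}{lcccccc}
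\toprule
&\multicolumn{3}{c}{$n=3$}&\multicolumn{3}{c}{$n=10$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$p$&10&100&1000&10&100&1000\\
\midrule
$\alpha_*$&1.43&5.89&20.3&0.272&1.49&5.75\\
$q(c_1)$&2.43&23.3&231&0.312&2.93&28.9\\
$q(c_2)$&2.53&25.1&250&0.314&2.99&29.6\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
A classical sufficient condition for minimaxity of $\{1-\phi(W)\}S/n$ is that $\phi$ be non-increasing and lie between zero and the Brewster--Zidek function
\[
\phi^{BZ}(W)=Z^a\Big/\Bigl(m\int_0^1t^{b-1}\{1-(1-Z)t\}^a\,\rd t\Bigr);
\]
see \cite{BZ-1974} and \cite{Kubokawa-1994}.
For $n=2$ we have $\phi^{BZ}=bZ/(1+bZ)$, so $\hat\sigma^2_{p/2}$ is the Brewster--Zidek estimator. In that case the sufficiency of $\alpha\le p/2$ also follows from those papers.
For $n\ge3$ their condition covers no $\alpha>0$, because $\phi^{BZ}(W)$ is of order $W^{-n/2}$ as $W\to\infty$.
\end{remark}

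\begin{remark}
Arguments based on a single sign change are standard in this subject. \cite{M-2026} uses one, building on \cite{Straw-1974}, and \cite{MT-2026} likewise work from the risk difference at the origin in estimating a mean.
The proof of \eqref{old} bounds the logarithm in \eqref{Delta} before applying such an argument.
The identity \eqref{rep2} retains the logarithm exactly, so nothing is lost.
It also exhibits the convex function $\psi$ on which the next section depends.
\end{remark}

\section{Robustness}\label{sec:robust}
We now drop normality. Let
\[
X=\theta+\sigma\varepsilon_1,\qquad S=\sigma^2\|\varepsilon_2\|^2,
\]
where $\varepsilon=(\varepsilon_1,\varepsilon_2)\in\mathbb R^p\times\mathbb R^n$ is spherically symmetric with identity covariance matrix.
We assume that $E\bigl|\log\|\varepsilon\|\bigr|<\infty$, which is the condition for $S/n$ to have finite risk. No density is required.

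For an integer $d\ge p+n$, let $\mathcal S_d$ consist of those error distributions that arise as the first $p+n$ coordinates of a spherically symmetric vector in $\mathbb R^d$.
Then $\mathcal S_{p+n}$ contains all the distributions under consideration, and scale mixtures of normals belong to every $\mathcal S_d$.
Call $\varepsilon$ \emph{unimodal} if it has a density that is non-increasing in the radius.
Such a distribution is a mixture of uniform distributions on centered balls, each of which is the projection of a uniform distribution on a sphere in $\mathbb R^{p+n+2}$.
Hence unimodal distributions belong to $\mathcal S_{p+n+2}$.

\begin{theorem}\label{thm:robust}
Suppose that the error distribution belongs to $\mathcal S_d$ for some $d\ge n+\max(p,4)$.
Then $\hat\sigma^2_\alpha$ dominates $S/n$ if and only if $0<\alpha\le\alpha_0$, with $\alpha_0$ as in Theorem \ref{thm:exact}. The improvement is then strict for all $\theta\ne0$.
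In particular, this holds
\begin{enumerate}
\item[(i)] for every spherically symmetric error distribution when $p\ge4$;
\item[(ii)] for every unimodal one when $p\ge2$;
\item[(iii)] for every scale mixture of normals when $p\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma=1$ and put $\nu=d/2$, so that $\nu\ge a+2>2$.
The risk difference is still given by \eqref{Delta}.
Represent $\varepsilon$ as the first $p+n$ coordinates of $\sqrt Q\,U$, where $U$ is uniform on the unit sphere of $\mathbb R^d$ and $Q>0$ is independent of $U$, with $E[Q]=d$.

\emph{Step 1: conditioning on the radius.}
With $f$ and $h$ as in \eqref{rep1} and \eqref{rep2}, define for $\xi\ge0$
\[
F(\xi)=\int_0^1f(t)(1-t)^m(1-\xi t)_+^{\nu}\,\rd t,\qquad
H(\xi)=\int_0^1h(t)(1-t)^{m-1}(1-\xi t)_+^{\nu-1}\,\rd t .
\]
We claim that, for every $\rho>0$,
\begin{equation}\label{cond}
E\left[\frac Sn\,\frac{\alpha Z}{1+\alpha Z}\Bigm|Q=\rho\right]=\frac\rho d\,F\Bigl(\frac\lambda\rho\Bigr),\qquad
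E[\log(1+\alpha Z)\mid Q=\rho]=H\Bigl(\frac\lambda\rho\Bigr).
\end{equation}
The left-hand sides are expectations over $U$ alone and do not depend on the distribution of $Q$.
Integrate them over $\rho\sim\tau\chi^2_d$, where $\tau>0$.
This produces the normal model with variance $\tau$, so by \eqref{rep1} and \eqref{rep2} the results are
\[
\tau\int_0^1f(t)(1-t)^me^{-\lambda t/(2\tau)}\,\rd t
\quad\text{and}\quad
\int_0^1h(t)(1-t)^{m-1}e^{-\lambda t/(2\tau)}\,\rd t .
\]
The right-hand sides of \eqref{cond} have the same integrals. Indeed, for $\rho\sim\tau\chi^2_d$ and $c\ge0$, a shift by $c$ in the gamma integral gives
\[
E\Bigl[\frac\rho d\Bigl(1-\frac c\rho\Bigr)_+^{\nu}\Bigr]=\tau e^{-c/(2\tau)},\qquad
E\Bigl[\Bigl(1-\frac c\rho\Bigr)_+^{\nu-1}\Bigr]=e^{-c/(2\tau)} .
\]
All four functions of $\rho$ in \eqref{cond} are continuous and bounded by a multiple of $1+\rho$.
Since $\tau$ is arbitrary, uniqueness of Laplace transforms proves \eqref{cond}.

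It follows that $\Delta=E[(Q/d)F(\lambda/Q)-H(\lambda/Q)]$.
At $\lambda=0$ this equals $F(0)-H(0)=D(\alpha)$, so $\alpha\le\alpha_0$ is necessary for domination.
For general $\lambda$, the function $H$ is non-increasing and $E[Q]=d$, whence
\[
E[(Q/d-1)H(\lambda/Q)]=E[(Q/d-1)\{H(\lambda/Q)-H(\lambda/d)\}]\ge0 .
\]
Therefore
\begin{equation}\label{cov}
\Delta\ge E\left[\frac Qd\left\{F\Bigl(\frac\lambda Q\Bigr)-H\Bigl(\frac\lambda Q\Bigr)\right\}\right].
\end{equation}
It remains to prove that $F(\xi)>H(\xi)$ whenever $\xi>0$ and $\alpha\le\alpha_0$.

\emph{Step 2: a fixed radius.}
Let $k$ and $K$ be as in the proof of Theorem \ref{thm:exact}. Then
\[
F(\xi)-H(\xi)=\int_0^1(1-\xi t)_+^{\nu-1}\{k(t)-\xi t(1-t)^mf(t)\}\,\rd t .
\]
Integrating the term containing $k$ by parts, we obtain
\begin{equation}\label{FH}
F(\xi)-H(\xi)=(1-\xi)_+^{\nu-1}D(\alpha)
+\xi\int_0^1(1-\xi t)_+^{\nu-2}\{J(t)+\xi t^2(1-t)^mf(t)\}\,\rd t,
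\end{equation}
where
\[
J(t)=(\nu-1)K(t)-t(1-t)^mf(t).
\]
It is thus enough to show that $J\ge0$ on $[0,1]$.
At the endpoints, $J(0)=0$ and $J(1)=(\nu-1)D(\alpha)\ge0$.
By \eqref{k} and $f'(t)/f(t)=-(a+2)\alpha/(1+\alpha t)$, we have $J'(t)=(1-t)^{m-1}f(t)j(t)$, where
\begin{equation}\label{j}
j(t)=(\nu-2)(1-t)+mt-(\nu-1)\psi(t)+(a+2)\frac{\alpha t(1-t)}{1+\alpha t}.
\end{equation}
Here $\psi$ is convex by \eqref{psi}, and $\alpha t(1-t)/(1+\alpha t)=(1+\alpha)t/(1+\alpha t)-t$ is concave.
Hence $j$ is concave. Its initial value is
\begin{equation}\label{j0}
j(0)=\nu-2-\frac{(\nu-1)a}{a+1}=\frac{d-n-4}{n+2},
\end{equation}
which is non-negative by assumption.
So $\{t\in[0,1]:j(t)\ge0\}$ is an interval $[0,t_0]$, and $J$ is non-decreasing on $[0,t_0]$ and non-increasing on $[t_0,1]$.
We conclude that $J\ge\min\{J(0),J(1)\}=0$.
\end{proof}

The sign in \eqref{j0} reflects a real obstruction, as the last theorem shows.

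\begin{theorem}\label{thm:sharp}
Let $p\le3$, $n\ge19$ and $p+n\le d\le n+3$.
Let $\varepsilon$ consist of the first $p+n$ coordinates of a vector uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$.
Then $\hat\sigma^2_{\alpha_0}$ has strictly larger risk than $S/n$ for all sufficiently small $\lambda>0$.
In particular, for such $n$, part (i) of Theorem \ref{thm:robust} fails for each $p\le3$, and part (ii) fails for $p=1$.
\end{theorem}

\begin{proof}
Put $\alpha=\alpha_0$.
The identities \eqref{cond} and \eqref{FH}--\eqref{j0}, and the concavity of $j$, require only $\nu>2$ and so remain valid.
Since $Q=d$, we have $\Delta=F(\xi)-H(\xi)$ with $\xi=\lambda/d$.
As $D(\alpha_0)=0$, \eqref{FH} gives $\Delta/\xi\to\int_0^1J(t)\,\rd t$ as $\xi\downarrow0$.

Now $J(0)=J(1)=0$, and $j(0)<0$ by \eqref{j0}.
If $j(1)>0$, the concave function $j$ changes sign exactly once, from negative to positive. Then $J<0$ on $(0,1)$ and the first assertion follows.
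We therefore need only check that $j(1)=m-(\nu-1)\psi(1)>0$.

Put $x=(a-1)\beta$, so that $0<x<2b/a$.
Using $\alpha_0<\beta$ and $\sinh(y)/y\le e^{y^2/6}$, we find
\[
\psi(1)=\frac a{a+1}(1+\alpha_0)^2\int_0^1(1+u\alpha_0)^{a-1}\,\rd u
\le\frac a{a+1}\,e^{2\beta}\,\frac{e^x-1}x
\le\frac a{a+1}\,e^{2\beta+x/2+x^2/24}.
\]
Here $2\beta+x/2=b/a+2b/\{a(a+1)\}$. Since $\nu-1\le a+1/2$ and $b\le3/2$,
\begin{align*}
\log\frac{(\nu-1)\psi(1)}m
&\le\log\frac{a+1/2}{a+1}+\frac ba+\frac{2b}{a(a+1)}+\frac{b^2}{6a^2}-\log\Bigl(1+\frac ba\Bigr)\\
&\le-\frac1{2(a+1)}+\frac{2b}{a(a+1)}+\frac{2b^2}{3a^2}
\le-\frac{a^2-9a-3}{2a^2(a+1)} .
\end{align*}
This is negative for $a\ge19/2$, as required.
For the last assertion, note that when $p=1$ and $d=n+3$ the error is uniform on a ball and hence unimodal.
\end{proof}

\begin{remark}
The covariance argument leading to \eqref{cov} is adapted from \citet[Theorem 3.1]{MS-2013}, who apply it to the mixing variable of a normal scale mixture.
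Part (iii) of Theorem \ref{thm:robust} also follows by combining their theorem with Theorem \ref{thm:exact} above.
Recovering expectations on spheres from normal ones by Laplace inversion is a standard device.
For parts (i) and (ii), however, the model given the radius is not normal, and domination has to be proved anew on each sphere. This is done by \eqref{FH} and the concavity of \eqref{j}.
The results of this section concern risk only: outside the normal model, $\hat\sigma^2_\alpha$ need not be generalized Bayes for the prior of Section \ref{sec:Bayes}.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Brewster and Zidek(1974)]{BZ-1974}
Brewster, J.~F. and Zidek, J.~V. (1974).
Improving on equivariant estimators.
\emph{Ann. Statist.} \textbf{2} 21--38.

\bibitem[Kubokawa(1994)]{Kubokawa-1994}
Kubokawa, T. (1994).
A unified approach to improving equivariant estimators.
\emph{Ann. Statist.} \textbf{22} 290--299.

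\bibitem[Maruyama(2026)]{M-2026}
Maruyama, Y. (2026).
Minimax simple Bayes estimators of a normal variance.
arXiv:2603.00553.

\bibitem[Maruyama and Strawderman(2005)]{MS-2005}
Maruyama, Y. and Strawderman, W.~E. (2005).
A new class of generalized Bayes minimax ridge regression estimators.
\emph{Ann. Statist.} \textbf{33} 1753--1770.

\bibitem[Maruyama and Strawderman(2006)]{MS-2006}
Maruyama, Y. and Strawderman, W.~E. (2006).
A new class of minimax generalized Bayes estimators of a normal variance.
\emph{J. Statist. Plann. Inference} \textbf{136} 3822--3836.

\bibitem[Maruyama and Strawderman(2013)]{MS-2013}
Maruyama, Y. and Strawderman, W.~E. (2013).
Improved robust Bayes estimators of the error variance in linear models.
\emph{J. Statist. Plann. Inference} \textbf{143} 1091--1097. arXiv:1004.0234.

\bibitem[Maruyama and Takemura(2026)]{MT-2026}
Maruyama, Y. and Takemura, A. (2026).
Improving the James--Stein estimator via $q$-number shrinkage.
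arXiv:2609.39614.

\bibitem[Stein(1964)]{Stein-1964}
Stein, C. (1964).
Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean.
\emph{Ann. Inst. Statist. Math.} \textbf{16} 155--160.

\bibitem[Strawderman(1974)]{Straw-1974}
Strawderman, W.~E. (1974).
Minimax estimation of powers of the variance of a normal population under squared error loss.
\emph{Ann. Statist.} \textbf{2} 190--198.

\end{thebibliography}
\end{document}
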